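# Compensation in Hindsight for Adversarial Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subtracting a function of the side information from the observed payoffs can reduce the regret in adversarial bandit problems. We ask what it costs to know only that a good function lies in a given class. Existing methods learn the function on-line, and so give no improvement even for thresholds. We show that on-line learnability is not needed. Against an oblivious adversary, an algorithm that keeps revising its past compensations pays only for the VC dimension of the class. Against an adaptive adversary the price is the Littlestone dimension. For binary payoffs both statements are tight up to logarithmic factors. We also determine, up to such factors, the oblivious minimax regret for every convex class of real-valued functions.

## 1 Introduction

In many repeated games most of the payoff is luck that has little to do with the player's choice. In poker, for example, the cards matter far more than the choice between two reasonable strategies. A player who sees only her own payoff must detect the small difference through the large noise.

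Kocsis and Szepesvári [9] proposed a remedy in their algorithm CExp3. Given side information $C_t$, it subtracts a *compensation* $r(C_t)$ from the payoff. This leaves the regret of any sequence of choices unchanged, but can greatly reduce the variance of the payoff estimates. In their work the designer supplies $r$. Often, however, the designer knows only something qualitative, such as that stronger hands earn more. In this paper we ask *for which classes $\mathcal F$ knowing that $r\in\mathcal F$ is as good as knowing $r$.*

Suppose that there are $N$ experts and $n$ rounds, and that the best $r\in\mathcal F$ leaves a total squared residual $V$. The best available approach predicts the luck on-line. Rakhlin and Sridharan [12] learn a predictor from a finite set, and remark that other on-line learners can be used instead. Combined with the algorithm of Wei and Luo [14], this gives regret $\tilde O(\sqrt{N(V+R)}+N)$, where $R$ is the regret of on-line regression over $\mathcal F$. Finite sets of predictors for contextual bandits are studied in [15]. Without any model of the luck, small differences between the experts cannot be exploited [8], unless extra observations are available [6, 13].

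This approach already fails for monotone functions. Let the side information follow a random binary search for a threshold. The threshold then explains the luck perfectly, yet every on-line predictor has expected squared error at least $n/4$, and the bound is of order $\sqrt{Nn}$.

Our starting point is that a compensation need not be predicted. It can be recomputed later, when more side information has arrived. For binary payoffs and binary classes we prove that, up to logarithmic factors, the minimax regret is

$$\min\Big\{V,\ \sqrt{N\,(V+\min\{n,\dim\mathcal F\})}\Big\}.$$

Here $\dim$ is the **VC dimension** if the adversary is oblivious, as in [9], and the **Littlestone dimension** if it is adaptive. For convex classes of real-valued functions the oblivious rate is governed by the ordinary fat-shattering dimension. In particular, an unknown monotone compensation costs only logarithmic factors. The VC dimension is known to control on-line prediction when all inputs are announced in advance [3]. Here nothing is announced, and the side information is arbitrary. We know of no earlier bandit bound of this kind.

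Section 2 gives the model and the algorithm, and Section 3 bounds the algorithm's regret. In Section 4 we construct the compensations and prove matching lower bounds. Section 5 applies the results to the two domains of [9], and Section 6 concludes.

## 2 Regret-minimization with a Class of Compensations

Let $n\ge N\ge2$. In round $t$ the player receives $C_t\in\mathcal C$, selects an expert $I_t$, and observes only $y_t=g_t(I_t)$, where $g_t\in[0,1]^N$. Her regret is

$$\max_i\ \mathbb E\sum_{t=1}^n\big(g_t(i)-g_t(I_t)\big).$$

An *oblivious* adversary fixes all pairs $(C_t,g_t)$ before the game. An *adaptive* one may let $(C_t,g_t)$ depend on $I_1,\dots,I_{t-1}$.

The player knows $n$ and a nonempty class $\mathcal F$ of functions $\mathcal C\to[0,1]$. A sequence has *residual at most $V$* if

$$\sum_{t=1}^n\max_i\big(g_t(i)-r(C_t)\big)^2\le V\quad\text{for some }r\in\mathcal F.\tag{1}$$

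We write $R^{\rm obl}(\mathcal F,V)$ and $R^{\rm ad}(\mathcal F,V)$ for the minimax regrets against oblivious and adaptive adversaries that satisfy (1) on every play. The letter $c$ denotes positive absolute constants, and $[x]_b$ denotes $x$ clipped to $[-b,b]$.

### 2.1 The RevC Algorithm

In each round a fair coin $M_t\in\{0,1\}$ decides whether the round is a *monitoring* round ($M_t=1$) or a *correction* round ($M_t=0$). A *revisable compensation* is an array $r_{s,t}\in[0,1]$, $s\le t$, where $r_{s,t}$ is the compensation applied at time $t$ to round $s$. It may depend on

- all of $C_1,\dots,C_t$, and
- the coins and the monitoring observations of the rounds before $s$.

We leave the array unspecified until Section 4.

The usual analysis of exponential weights breaks down when old estimates keep changing. At some point they must be frozen, and every freezing introduces an error. Our algorithm, RevC (Figure 1), freezes an expert's estimates only when that expert has moved far ahead of or behind the player, apart from occasional renormalizations and restarts. In the correction rounds it bets that the current movement will continue. Every large movement then earns a profit, which pays for the freezing.

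The algorithm keeps a scale $h$ and weights $w_i>0$. Define

$$H(w)=h\Big(1+\frac1{Nw}\Big),\qquad z(w)=h\Big(\ln w-\frac1{Nw}\Big),\qquad \Phi(w)=h\Big(w+\frac{\ln w}N\Big),$$

and write $H_i=H(w_i)$. Then $z$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, with $z'=H/w$, and $\Phi'=H$. This mixture of the entropy and the logarithmic barrier comes from [5].

In round $s$ the expert is drawn from a distribution $\pi_s$. This is the normalized weight vector $p_s$ in a monitoring round, and a perturbation $q_s$ of it in a correction round. Put

$$d_s(i)=g_s(i)-\langle p_s,g_s\rangle,\qquad x_{s,t}(i)=2\,\frac{\mathbb I(I_s=i)-p_s(I_s)}{\pi_s(I_s)}\,(y_s-r_{s,t}).$$

Each expert divides time into its own *blocks*, during which its weight is constant. If the current block of expert $i$ began in round $\tau$, let

$$X_t(i)=\sum_{s=\tau}^tM_s\,x_{s,t}(i),\qquad X'_t(i)=\sum_{s=\tau}^t(1-M_s)\,x_{s,t}(i),\qquad Q_t(i)=\sum_{s=\tau}^tM_s\,x_{s,t}(i)^2.$$

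In the first round of a block we take $X'_{t-1}(i)=0$. To *close* the block in round $t$ means to change $w_i$ so that $z(w_i)$ increases by

$$u=[X_t(i)]_{\delta H_i}+2\delta^2H_i,\tag{2}$$

and to begin a new block in round $t+1$. The upward bias in (2) plays the same role as in Exp3.P [2].

> **Constants:** $\delta=1/2000$, $\ell=8\ln n$, $h_0=72N\ell/\delta^2$.
>
> **Initialization:** $h=h_0$, $w_i=1/N$, and every expert begins a block.
>
> For each round $t=1,\dots,n$:
>
> 1. Set $p_t(i)=w_i/\sum_jw_j$ and
> $$a_t(i)=\frac{80\,w_i}{H_i}\,[X'_{t-1}(i)]_{2\delta H_i},\qquad q_t(i)=p_t(i)+a_t(i)-p_t(i)\sum_ja_t(j).$$
> 2. Toss $M_t$. Draw $I_t$ from $p_t$ if $M_t=1$, and from $q_t$ otherwise. Observe $y_t$ and compute $X_t,X_t',Q_t$.
> 3. *(Restart.)* If $Q_t(i)>\delta^4H_i^2/(64\ell)$ for some $i$, then double $h$, set all weights to $1/N$, begin new blocks for all experts, and go to the next round.
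> 4. Close every block with $|X_t(i)|\ge\delta H_i$. Such blocks are called *full*.
> 5. *(Shift.)* If now $\sum_iw_i>3$, close the other blocks too. Then subtract the same number $\sigma>0$ from every $z(w_i)$, so that $\sum_iw_i=1$.

**Fig. 1.** RevC: a forecaster with revised compensations.

Every round starts with $\sum_iw_i\le3$. Hence $|a_t(i)|\le160\delta w_i\le480\delta p_t(i)$. It follows that $q_t$ is a distribution and that

$$p_t(i)\ge w_i/3,\qquad q_t(i)\ge p_t(i)/2.\tag{3}$$

## 3 Regret Bounds for Revised Compensations

The following theorem shows that a compensation which looks at later side information is as useful, up to logarithmic factors, as an equally accurate prediction.

**Theorem 1.** *Run RevC against an oblivious adversary with any revisable compensation, and let*

$$\mathcal E=\max_{t\le n}\sum_{s\le t}e_{s,t}^2,\qquad e_{s,t}=\max_i|g_s(i)-r_{s,t}|.$$

*Then the regret is at most $c\big(\sqrt{N\,\mathbb E[\mathcal E]\ln^3n}+N\ln^2n\big)$.*

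Note that the algorithm needs no bound on $\mathcal E$. Nor do the revisions need to be stable: $r_{s,t}$ may change with every $t$.

We use two standard inequalities. The first is Freedman's [7]. If a martingale $S$ starts at zero and has increments bounded by $b$ and predictable variance $\langle S\rangle$, then

$$\mathbb P\big(|S|>\sqrt{2v\ell}+2b\ell/3,\ \langle S\rangle\le v\big)\le2e^{-\ell}.\tag{4}$$

Second, let $Y_s\in[0,b]$ be adapted, with conditional means $\mu_s$. Then each of

$$\sum_s\mu_s\le2\sum_sY_s+2b\ell,\qquad\sum_sY_s\le2\sum_s\mu_s+b\ell\tag{5}$$

fails with probability at most $e^{-\ell}$. This follows from Markov's inequality, because $e^{-Y_s/b}$ and $e^{Y_s/b}$ have conditional means at most $e^{-\mu_s/(2b)}$ and $e^{2\mu_s/b}$.

*Proof.* Call a round *regular* if it causes no restart. A *run* consists of the regular rounds with a given value of $h$.

**Step 1: accuracy of the estimates.** Consider a block of expert $i$ that begins in round $\tau$ and is open in round $t$. We drop $i$ from the notation. Let $w$ be the weight, $H=H(w)$, and $\rho=\delta^2H$. Since $h\ge h_0$, we have

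$$\rho\ge72\ell/w\ge1.\tag{6}$$

Define

$$D_t=\sum_{s=\tau}^td_s,\qquad D'_t=\sum_{s=\tau}^t2(1-M_s)d_s.$$

Let $\mathbb E_s$ denote expectation given the rounds before $s$. *Since the adversary is oblivious, $C_1,\dots,C_t$ are constants. So for fixed $t$, the value $r_{s,t}$ is determined before round $s$.* For either value of $M_s$, the conditional mean of $x_{s,t}$ is therefore

$$2\sum_j\big(\mathbb I(j=i)-p_s(j)\big)\big(g_s(j)-r_{s,t}\big)=2d_s.$$

Thus, for fixed $t$, each of $X_t-D_t$, $X'_t-D'_t$ and $D'_t-D_t$ is a sum of martingale differences.

By (3), $|x_{s,t}|\le6/w$ in monitoring rounds and $|x_{s,t}|\le12/w$ in correction rounds. All these differences are therefore bounded by $18/w$. Next, let

$$v_s=\mathbb E_s[M_sx_{s,t}^2]=2\sum_j\frac{(\mathbb I(j=i)-p_s(j))^2(g_s(j)-r_{s,t})^2}{p_s(j)}\le\frac{2e_{s,t}^2}{p_s(i)},$$

and $U_t=\sum_{s=\tau}^tv_s$, so that $U_t\le6\mathcal E/w$. Jensen's inequality gives $d_s^2\le v_s$, and (3) gives $\mathbb E_s[(1-M_s)x_{s,t}^2]\le2v_s$. So each of the three sums has predictable variance at most $2U_t$.

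For each fixed triple $(i,\tau,t)$ we condition on the rounds before $\tau$. We then apply (5) with $b=36/w^2$, and (4) with $b=18/w$ and $v=\rho^2/(8\ell)$. The summands are set to zero outside a block that begins at $\tau$, which is a predictable condition. By (6) and a union bound, there is an event $\mathcal A$ of probability at least $1-8n^3e^{-\ell}\ge1-n^{-2}$ on which, for all open blocks and all $t$,

$$U_t\le2Q_t+\frac{\rho^2}{64\ell},\qquad Q_t\le2U_t+\frac{\rho^2}{128\ell},\tag{7}$$

and the three sums are at most $\rho$ in absolute value whenever $U_t\le\rho^2/(16\ell)$.

In a regular round $Q_t\le\rho^2/(64\ell)$. Hence, on $\mathcal A$, every regular round satisfies

$$|X_t-D_t|\le\rho,\qquad|X'_t-D'_t|\le\rho,\qquad|D'_t-D_t|\le\rho,\qquad\sum_{s=\tau}^td_s^2\le\rho^2.\tag{8}$$

If instead the block causes a restart, then (7) gives $6\mathcal E/w\ge U_t>\rho^2/(256\ell)$. Since $H^2\ge4h^2/(Nw)$, this implies $h<20\delta^{-2}\sqrt{N\mathcal E\ell}$. So on $\mathcal A$,

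$$\sum_{\text{runs}}h\le2h_0+80\delta^{-2}\sqrt{N\mathcal E\ell}.\tag{9}$$

From now on we delete the restart rounds from their blocks. For the analysis only, we close by (2) the nonempty blocks that are open at the end of a run.

**Step 2: the profit of the correction rounds.** Fix an expert $i^*$. The regret against $i^*$ is the expected sum of the terms

$$g_t(i^*)-\langle\pi_t,g_t\rangle=d_t(i^*)-(1-M_t)\sum_ia_t(i)d_t(i).\tag{10}$$

We bound the term of each restart round by 1. In the regular rounds we make two replacements.

First, we remove the clipping from $a_t(i)$. If $t$ is not the first round of its block, then $|X_{t-1}|<\delta H$. On $\mathcal A$ this gives $|X'_{t-1}|\le\delta H+3\rho\le2\delta H$, so the clipping is inactive. Off $\mathcal A$ we use $|X'_{t-1}|\le12n/w$, by which the sum changes by at most $960Nn^2/h_0\le n^2$. So this replacement changes the expectation by at most 1.

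Second, we replace $X'_{t-1}$ by $D'_{t-1}$. Let $\mathcal G$ be generated by all the coins and all the monitoring draws of the game. Steps 3–5 of the algorithm never use an observation from a correction round. Therefore the runs, the blocks, the weights, the $d_s$ and the $r_{s,t}$ are $\mathcal G$-measurable. For the same reason, given $\mathcal G$ and the earlier correction draws, the draw in a correction round $s$ still has law $q_s$. Hence $\mathbb E[X'_{t-1}\mid\mathcal G]=D'_{t-1}$, and this replacement does not change the expectation.

After these replacements, a block $B$ contributes to the subtracted part of (10) the amount

$$\Pi_B=\frac{80w}H\sum_{t\in B}(1-M_t)\,d_t\,D'_{t-1}=\frac{80w}H\Big(\frac{(D'_B)^2}4-\sum_{t\in B}(1-M_t)d_t^2\Big).$$

Here the subscript $B$ marks a value in the last round of the block. The second equality is the expansion of a square familiar from the analysis of gradient descent. We conclude that the regret against $i^*$ is at most

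$$1+\mathbb E\Big[\#\{\text{restarts}\}+\sum_{t\text{ regular}}d_t(i^*)-\sum_B\Pi_B\Big].\tag{11}$$

The bracket is always at most $n+240n/h_0\le2n$, so the complement of $\mathcal A$ contributes at most 1.

For the rest of the proof we work on $\mathcal A$. A full block has $|D'_B|\ge\delta H-2\rho\ge0.9\,\delta H$. Together with (8), this gives

$$\Pi_B\ge12\delta^2wH\ \text{ for full blocks},\qquad\Pi_B\ge-\delta^2wH\ \text{ for all blocks}.\tag{12}$$

**Step 3: closing a block.** One round before a block ends we have $|D|\le\delta H+\rho$. Hence $|D_B|\le\delta H+2\rho$. Since also $|X_B-D_B|\le\rho$, the number $[X_B]_{\delta H}$ is within $2\rho$ of $D_B$. The update (2) thus satisfies

$$D_B\le u\le D_B+4\delta^2H,\qquad|u|\le2\delta H.\tag{13}$$

Let $\omega(v)=z^{-1}(z(w)+v)$. As long as $\omega\le2w$, we have $0<\omega'=\omega/H(\omega)\le4w/H$. So for $|v|\le2\delta H$,

$$|\omega(v)-w|\le4w|v|/H\le8\delta w.\tag{14}$$

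Closing the block therefore increases $\Phi(w_i)$ by

$$\int_0^u\omega(v)\,dv\le wu+\frac{2wu^2}H\le wD_B+12\delta^2wH.$$

By (12), this is at most

$$wD_B+\Pi_B+13\delta^2wH\cdot\mathbb I(B\text{ is not full}).\tag{15}$$

Blocks that are not full are closed only at a shift or at the end of a run. Since $\sum_iw_iH_i\le4h$, on each such occasion the last terms of (15) add up to at most $52\delta^2h\le0.3h$.

**Step 4: shifts.** Let $W(v)$ be the total weight after $v$ has been subtracted from every $z(w_i)$. By (14), $2\le W(0)\le4$, and $W(\sigma)=1$ by definition. For $0\le v\le\sigma$, the Cauchy–Schwarz inequality gives

$$\frac1{2h}\le\frac{W^2}{h(W+1)}\le-W'=\sum_i\frac{w_i^2}{h(w_i+1/N)}\le\frac Wh.$$

The lower bound shows that $\sigma\le6h$. The upper bound shows that the shift decreases $\sum_i\Phi(w_i)$ by

$$\int_0^\sigma W(v)\,dv\ge\sigma+h\int_1^2\frac{W-1}W\,dW\ge\sigma+0.3h.\tag{16}$$

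**Step 5: summation over a run.** Let $S\le6hn$ be the sum of the shifts in a run, and let $\bar w_i\le4$ be its final weights. Sums below are over this run. Since $p_t$ is proportional to the weights,

$$\sum_BwD_B=\sum_t\sum_iw_i\,d_t(i)=0.$$

Adding up (15) and (16), we obtain

$$S\le\sum_B\Pi_B+0.3h+\sum_i\big(\Phi(1/N)-\Phi(\bar w_i)\big).\tag{17}$$

By (13), every expert satisfies

$$\sum_td_t(i)\le z(\bar w_i)-z(1/N)+S\le h\Big(\ln(4N)+1-\frac1{N\bar w_i}\Big)+S.\tag{18}$$

The left side is at least $-n$, so $1/(N\bar w_i)\le\ln(4N)+1+7n\le10n$. The last sum in (17) is therefore at most $h(1+\ln(10n))$. Substituting (17) into (18) for $i=i^*$ gives

$$\sum_td_t(i^*)-\sum_B\Pi_B\le h\,(2\ln n+6).$$

Thus on $\mathcal A$ the bracket in (11) is at most $(2\ln n+7)\sum_{\text{runs}}h$. The theorem follows from (9) and Jensen's inequality. ∎

## 4 Compensation Methods and Their Optimality

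We first construct a revisable compensation for an arbitrary class. We then show that the resulting bound is nearly optimal for binary classes and for convex classes.

**Weighted Medians over Covers.** Let $\mathcal N(\alpha)$ be the largest, over $C_1,\dots,C_n$, of the sup-norm $\alpha$-covering numbers of $\{(r(C_1),\dots,r(C_n)):r\in\mathcal F\}$. With $\alpha_j=2^{-j}$ and $J=\lceil\log_2n\rceil$, define

$$\Gamma=\sum_{j=1}^J\alpha_j^2\min\{n,\ \log_2\mathcal N(\alpha_j)\}.$$

**Theorem 2.** *For every class $\mathcal F$ there is a revisable compensation, not depending on $V$, such that on every oblivious sequence satisfying (1) the regret of RevC is at most*

$$c\Big(\sqrt{N(V+\Gamma)\ln^3n}+N\ln^2n\Big).$$

Only ordinary covering numbers appear here, and not their sequential versions. If the payoffs are random but independent of the player's randomization, we can condition on them and replace $V$ by its expectation.

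The construction replays the past at each time $t$. It runs the weighted majority algorithm [11] at every scale, and combines the scales in the manner of Lepskii [10].

*Proof.* Fix $t$. For each $j$ choose an $\alpha_j$-cover $F_j\subset[0,1]^t$ of $\mathcal F$ on $C_1,\dots,C_t$, with $|F_j|\le\mathcal N(\alpha_j)$. For $s\le t$ give $f\in F_j$ the weight $2^{-k}$, where $k$ counts the monitoring rounds $s'<s$ with $|f_{s'}-y_{s'}|>2\alpha_j$. Let $A_j$ be the closed interval of radius $2\alpha_j$ around a weighted median of the values $f_s$. Note that $A_1\supseteq[0,1]$. Define $r_{s,t}$ as the least point of the last nonempty set in the sequence

$$[0,1]\cap A_1\cap\dots\cap A_j,\qquad j=1,\dots,J.$$

This is a revisable compensation.

Take $r$ from (1). Put $\varepsilon_s=\max_i|g_s(i)-r(C_s)|$ and $k_j=\#\{s:\varepsilon_s>\alpha_j\}$. Suppose that $y_s\notin A_j$ in a monitoring round. Then elements carrying at least half the weight of $F_j$ have their weights halved, so the total weight falls to at most $3/4$ of its value. The element that covers $r$ is halved at most $k_j$ times. The number $b_j$ of such rounds is also at most $n$, and hence

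$$b_j\le2.5\big(k_j+\min\{n,\log_2\mathcal N(\alpha_j)\}\big).$$

If $j$ is the first index with $y_s\notin A_j$, then $y_s$ and $r_{s,t}$ both lie in $A_{j-1}$, so they differ by at most $8\alpha_j$. If there is no such index, they differ by at most $4\alpha_J$. Since $\sum_j\alpha_j^2k_j\le\frac43\sum_s\varepsilon_s^2$, we get

$$\sum_{s\le t}M_s(y_s-r_{s,t})^2\le64\sum_j\alpha_j^2b_j+16n\alpha_J^2\le c\,(V+\Gamma+1).$$

As $e_{s,t}\le|y_s-r_{s,t}|+2\varepsilon_s$, a bound of the same form holds for $\sum_sM_se_{s,t}^2$.

Now apply (5) to $Y_s=M_se_{s,t}^2$, which has conditional mean $e_{s,t}^2/2$, and take a union bound over $t$. This gives $\mathcal E\le c(V+\Gamma+\ln n)$ with probability at least $1-n^{-7}$. Since $\mathcal E\le n$ always, Theorem 1 completes the proof. ∎

**Binary Classes.** Let $\mathcal F$ be $\{0,1\}$-valued. Its VC dimension is the largest size of a set on which $\mathcal F$ realizes all labellings. Its Littlestone dimension is the largest depth of a complete binary tree, with nodes labelled by points of $\mathcal C$, on which $\mathcal F$ realizes the labelling given by each path from the root to a leaf.

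**Theorem 3.** *Let $\mathcal F$ and the payoffs be $\{0,1\}$-valued, and let $V\in\{1,\dots,n\}$. Put $\psi(k)=\min\{V,\sqrt{N(V+\min\{n,k\})}\}$. Then*

$$\tfrac1{128}\,\psi(\mathrm{VC}(\mathcal F))\le R^{\rm obl}(\mathcal F,V)\le c\,\psi(\mathrm{VC}(\mathcal F))\ln^2n,$$

$$\tfrac1{128}\,\psi(\mathrm{Ldim}(\mathcal F))\le R^{\rm ad}(\mathcal F,V)\le c\,\psi(\mathrm{Ldim}(\mathcal F))\ln n.$$

For thresholds on $[0,1]$, two experts and $V\le\sqrt n$, the oblivious regret is $\tilde\Theta(\sqrt V)$, whereas the adaptive regret is $\Theta(V)$. So no analysis that also covers adaptive adversaries can give Theorem 2.

Our lower bounds use luck that is common to all experts, as in [8], and the following form of the argument of [2].

**Lemma 1.** *Let $P_0,\dots,P_N$ be environments for $m$ rounds. Suppose that, given the player's history, her next observations have the same law under $P_0$ and $P_i$, except for the payoff when $I_t=i$. Suppose that for this payoff $\mathrm{KL}(P_0\|P_i)\le N/(8m)$. Then for some $i$, the player selects $i$ at most $3m/4$ times in expectation under $P_i$.*

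*Proof.* Let $T_i$ count the selections of $i$. The chain rule and Pinsker's inequality give

$$\mathbb E_{P_i}T_i\le\mathbb E_{P_0}T_i+m\sqrt{N\,\mathbb E_{P_0}T_i/(16m)}.$$

By concavity, the average over $i$ is at most $m/N+m/4$. ∎

*Proof of Theorem 3.* We begin with the upper bounds. The experts' payoffs differ in at most $V$ rounds, so every player has regret at most $V$. This settles the case $V<N$, and we may assume $N\le\sqrt{NV}$. Sauer's lemma gives $\Gamma\le\min\{n,\mathrm{VC}(\mathcal F)\log_2(n+1)\}$. The oblivious bound now follows from Theorem 2.

The adaptive upper bound combines two known results. By [4], there are at most $(n+1)^{\mathrm{Ldim}(\mathcal F)}$ on-line predictors such that, for every sequence $(C_t)$ and every $r\in\mathcal F$, one of them outputs $r(C_t)$ in all rounds. Weighted majority over these gives predictions $\hat y_t$ with

$$\sum_t(y_t-\hat y_t)^2\le\min\big\{n,\ 2.5\,(V+\mathrm{Ldim}(\mathcal F)\log_2(n+1))\big\}.$$

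Feed the losses $\hat y_t-g_t(i)\in[-1,1]$ to log-barrier mirror descent, with rate $\eta\le1/162$ and importance-weighted loss estimates $\hat\lambda_t$. By [14, Theorem 7], on every play and for every positive distribution $\nu$, its distributions $p_t$ satisfy

$$\sum_t\langle p_t-\nu,\hat\lambda_t\rangle\le\frac1\eta\sum_i\ln\frac1{N\nu_i}+3\eta\sum_t(y_t-\hat y_t)^2.$$

Let $\nu$ be the comparator mixed with a $1/n$ share of the uniform distribution. Taking expectations and tuning $\eta$ gives the bound.

For the lower bounds, let $k$ be the relevant dimension, capped at $n$. Set

$$m=\max\{V,k\},\qquad\Delta=\frac{\min\{V,\sqrt{Nm}\}}{16m}.$$

In the first $m$ rounds all experts receive a common fair bit $\xi_t$. Under $P_i$, expert $i$ also receives a *bonus*: independently in each round, a payoff of 0 is raised to 1 with probability $2\Delta$. The side information is chosen as follows.

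- If $m=V$, it is constant, and $r\in\mathcal F$ is arbitrary.
- If $m>V$ and the adversary is oblivious, it runs through a shattered set. We choose $r$ with $r(C_t)=\xi_t$.
- If $m>V$ and the adversary is adaptive, it descends a shattered tree along the *observed* payoffs. We choose $r$ with $r(C_t)=y_t$.

After round $m$ the side information is $C_1$, and all experts receive $r(C_1)$.

In the first $m$ rounds, $C_t$ is always a function of the player's history. The divergence in Lemma 1 is $-\frac12\ln(1-4\Delta^2)\le4\Delta^2\le N/(8m)$. So under some $P_i$ the regret against $i$ is at least $\Delta m/4$.

It remains to enforce (1), which is automatic if $m=V$. Otherwise the residual is at most the number $Z$ of bonuses, which is binomial with parameters $m$ and $\Delta$. Suppress all bonuses after the $V$th. This changes the play only if $Z>V$, and the realized regret against $i$ always lies in $[0,Z]$. So the regret falls by at most

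$$\mathbb E[Z\,\mathbb I(Z>V)]\le\frac{\mathbb E[Z(Z-1)]}V\le\frac{(\Delta m)^2}V\le\frac{\Delta m}{16}.$$

What remains is $3\Delta m/16\ge\psi(k)/128$. ∎

**Convex Classes.** Points $C_1,\dots,C_m$ are *$\alpha$-shattered* if there are levels $s_t$ such that for every sign vector $(\epsilon_t)$, some $r\in\mathcal F$ has $\epsilon_t(r(C_t)-s_t)\ge\alpha$ for all $t$. Let $\mathrm{fat}_\alpha(\mathcal F)$ be the largest such $m$, and define

$$\Lambda=\sup_{\alpha>0}\ \alpha^2\min\{n,\mathrm{fat}_\alpha(\mathcal F)\}.$$

**Theorem 4.** *For every convex class $\mathcal F$ and every $V\in[N,n]$,*

$$c^{-1}\sqrt{N(V+\Lambda)}\le R^{\rm obl}(\mathcal F,V)\le c\sqrt{N(V+\Lambda)}\,\ln^3n.$$

This answers our question for convex classes. Up to logarithmic factors, not knowing $r$ is free exactly when $\Lambda$ is at most of the order of $V$.

*Proof.* By [1], $\ln\mathcal N(\alpha)\le c\,(1+\mathrm{fat}_{\alpha/4}(\mathcal F))\ln^2(2n/\alpha)$. Hence $\Gamma\le c(1+\Lambda)\ln^3n$, and Theorem 2 gives the upper bound.

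The first of the three constructions above, with $m=\lfloor V\rfloor$, works for any class. It gives a lower bound of order $\sqrt{NV}$. Now let $m\le n$ points be $\alpha$-shattered. If $m<N$, then $\alpha^2m\le V$. So it suffices to prove a lower bound of $\alpha\sqrt{Nm}/24$ when $m\ge N$.

Consider the convex hull of the $2^m$ shattering functions, restricted to these points. Its support function in any direction $\lambda$ is at least $\langle\lambda,s\rangle+\alpha\|\lambda\|_1$. It therefore contains the cube $\prod_t[s_t-\alpha,s_t+\alpha]$.

Let $\theta=\frac12\sqrt{N/m}$, and let the $\xi_t$ be independent and uniform on $[-1,1]$. Let $T$ be the increasing map that carries this uniform law to the density $(1+\theta x)/2$ on $[-1,1]$. Equating the distribution functions gives

$$T(\xi)-\xi=\theta\,(1-T(\xi)^2)/2\in[0,\theta/2].$$

Also $\mathbb E\,T(\xi)=\theta/3$.

Present the shattered points in order. Every expert receives $s_t+\alpha\xi_t$, except that under $P_i$ expert $i$ receives $s_t+\alpha T(\xi_t)$. Some $r\in\mathcal F$ has $r(C_t)=s_t+\alpha\xi_t$ for all $t\le m$, and we fill the remaining rounds as before. The residual is at most $m\alpha^2\theta^2/4\le N\le V$.

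The divergence in Lemma 1 is $-\frac12\mathbb E\ln(1-\theta^2\xi^2)\le\theta^2/3\le N/(8m)$. So the regret is at least $(\alpha\theta/3)(m/4)=\alpha\sqrt{Nm}/24$. ∎

**The Price of Adaptivity.** With real-valued payoffs, the gap between the two kinds of adversary can be nearly as large as possible.

**Theorem 5.** *There is a class $\mathcal F$ such that, for all $n\ge N\ge2$,*

$$R^{\rm obl}(\mathcal F,N)\le cN\ln^2n\qquad\text{and}\qquad R^{\rm ad}(\mathcal F,N)\ge\sqrt{Nn}/48.$$

*Proof.* Let $\mathcal C$ consist of the finite sequences over $[0,1]$. For each infinite sequence $y$, let $r_y(C)=y_{k+1}$ if $C=(y_1,\dots,y_k)$, and $r_y(C)=0$ if $C$ is not a prefix of $y$. Let $\mathcal F$ consist of all the $r_y$.

On any $n$ points, $r_y$ is determined by the longest of them that is a prefix of $y$, if there is one, and by its value there. So $\mathcal N(\alpha_j)\le1+n/\alpha_j$ and $\Gamma\le c\ln n$. Theorem 2 gives the first bound.

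For the second, use the payoffs from the proof of Theorem 4 with $m=n$ and $s_t=\alpha=1/2$. Let $C_t=(y_1,\dots,y_{t-1})$ list the payoffs observed so far. This tells the player nothing new, so the regret is at least $\sqrt{Nn}/48$ as before. Moreover, $r_y(C_t)=y_t$ is within $\theta/4$ of every payoff of round $t$. So the residual is at most $N$. ∎

## 5 Examples

We return to the two domains of [9], with payoffs scaled to $[0,1]$ and an oblivious adversary.

### 5.1 Dynamic Pricing

Let $C_t$ be the value of the product, and let $\mathcal F$ contain all nondecreasing functions. Rounding to multiples of $\alpha_j$ gives $\mathcal N(\alpha_j)\le(n+1)^{1/\alpha_j}$, so $\Gamma\le\log_2(n+1)$. The regret is thus $\tilde O(\sqrt{NV}+N)$, in whatever order the products arrive.

Suppose instead that a product has $k$ features in $[0,1]$, with $k$ fixed, and that $\mathcal F$ contains all 1-Lipschitz functions. Then $\mathrm{fat}_\alpha$ is of order $\alpha^{-k}$ for small $\alpha$. For $N\le V\le n$, Theorem 4 gives the rate $\sqrt{NV}$ when $k\le2$, and $\sqrt{N(V+n^{1-2/k})}$ when $k>2$.

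### 5.2 Omaha Hi-Lo Poker

Let $C_t\in[0,1]^2$ give the strengths of the player's cards for the high and the low half of the pot. Take $\mathcal F$ to contain the averages of two nondecreasing functions, one of each strength. Then $\Gamma\le2\log_2(n+1)$, and the regret is again $\tilde O(\sqrt{NV}+N)$.

Monotonicity in each strength alone is not enough. That larger class is convex and $\frac12$-shatters the points $(x,1-x)$, so $\Lambda=n/4$. By Theorem 4, its minimax regret is of order $\sqrt{Nn}$ even when $V=N$.

## 6 Conclusions

We have shown that against an oblivious adversary a compensation does not have to be learnable on-line. Revising it in hindsight gives regret bounds in terms of ordinary covering numbers, without knowledge of the residual. These bounds are optimal up to logarithmic factors for binary classes with binary payoffs, and for convex classes. Against adaptive adversaries they are false.

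Our constants are large, and the covers used in Theorem 2 may be expensive to compute. We leave open the exact logarithmic factors, and whether a least-squares oracle for $\mathcal F$ suffices to attain the same rates.
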